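# Mixture Reconstruction over Coloring Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coloring channel keeps the symbols of a sequence that lie in a fixed $c$-subset of a $q$-ary alphabet, where $2\le c<q$. We study $t$ such error-free channels whose input is a *mixture* of $M$ sequences of length $n$, each channel returning its $M$ outputs in no particular order. For independent uniform sequences and any fixed profile covering all pairs of symbols, there is a sharp, exponentially large threshold on $M$. Below it almost all members of the mixture can be recovered, and above it almost none. For a Steiner system with $r$ colorings through each symbol, we prove that the threshold is $(c^r/q)^{n/(t-1)}$, up to subexponential factors. We also prove a lower bound for all covering designs that is attained exactly by Steiner systems. The same threshold determines when the maximum capacity is achieved. In contrast, every mixture of size $M$ is reconstructible, for all $n$, if and only if every set of at most $2\lfloor\log_2M\rfloor+2$ symbols lies in a coloring.

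## I. Introduction

In the protein identification method of [1], a few types of amino acids are labeled with fluorescent markers, and a nanopore reports the order in which they occur. Bariffi, Wachter-Zeh, and Yaakobi [2] modeled one such measurement as a *coloring channel*, and several measurements with different labels as a *coloring profile*. They showed that a profile determines every input exactly when it covers all pairs of symbols, a fact that also follows from the projection lemma for traces [3]. Further capacities were computed in [4]. The capacity of every profile is now known through an independence polynomial, and its maximization has been studied [5], [6].

In all of these works the input is a single sequence. A sample, however, usually contains many proteins. If it is divided into $t$ portions that are labeled differently, nothing indicates which read of one portion belongs with which read of another. In this paper, we ask *how many sequences a coloring profile can reconstruct at once*.

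We address three problems. First, we consider mixtures of independent uniform sequences. Every profile that covers all pairs recovers almost all members of an exponentially large mixture, and we find the exact exponent in closed form for every Steiner system. Second, we show that up to this exponent, and not beyond it, the channels have the same capacity as a device that reads every sequence in full. Third, we characterize the profiles that reconstruct every mixture of a given size.

The typical case and the worst case are far apart. With twenty symbols and colorings of size three, no profile reconstructs all mixtures of two sequences of length $n\geq4$. Yet every such profile that covers all pairs recovers almost all of $1.126^n$ uniform sequences as $n\to\infty$.

Linking the outputs is a form of database alignment [7]. The closest work is that of Wang and Hu [8], who showed, in particular for Gaussian laws, that almost exact alignment of several databases is governed by the *shared information* of [9], [10]. This quantity is a minimum over the partitions of the databases. Theorem 1 carries their principle over to coloring channels, and we claim no novelty for the principle itself. Evaluating the minimum is a separate problem. It involves the entropy rates of all subprofiles under a uniform input, which the counting formulas of [4]–[6] do not provide. We solve it for Steiner systems by an entropy inequality (Lemma 3), which leads to our main result, Theorem 3. The worst-case characterization uses a known bound on functions with vanishing marginals [11], [12].

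## II. Problem Statements

Throughout, $2\le c<q$ are fixed, $\mathcal A_q=\{0,\dots,q-1\}$, $[t]=\{1,\dots,t\}$, and $u^+=\max\{u,0\}$. Logarithms and entropies are to base $q$ unless stated otherwise. We set
$$\lambda:=\log c,\qquad \gamma:=\frac cq\log c<1 .$$

A *profile* $\boldsymbol I=(I_1,\dots,I_t)$ is a tuple of distinct $c$-subsets of $\mathcal A_q$, called *colorings*. For $I\subseteq\mathcal A_q$, let $\boldsymbol y_I(\boldsymbol x)$ be the subsequence of $\boldsymbol x\in\mathcal A_q^n$ formed by its entries in $I$. For nonempty $B\subseteq[t]$ we write $\boldsymbol y_B(\boldsymbol x):=(\boldsymbol y_{I_j}(\boldsymbol x))_{j\in B}$. Limits are taken as $n\to\infty$ with $\boldsymbol I$ fixed.

For $2\le\tau\le c$, the profile is a *$(q,c,\tau)$-covering design* if every $\tau$-subset of $\mathcal A_q$ lies in at least one coloring. It is a *Steiner system* $S(\tau,c,q)$ if every $\tau$-subset lies in exactly one. The term *covering design* alone refers to $\tau=2$. For a covering design, the map $\boldsymbol y_{[t]}$ is injective [2, Thm. 4].

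A *mixture of size $M$* is a multiset $\mathcal X$ of $M$ sequences in $\mathcal A_q^n$. Its *output* is the $t$-tuple whose $j$-th entry is the multiset of the sequences $\boldsymbol y_{I_j}(\boldsymbol x)$, $\boldsymbol x\in\mathcal X$. We call $\mathcal X$ *$\boldsymbol I$-reconstructible* if no other mixture of sequences of length $n$ has the same output.

**Example 1.** The profile $(\{0,1\},\{0,2\},\{1,2\})$ reconstructs every ternary sequence. Nevertheless, the mixtures $\{0102,1020\}$ and $\{0120,1002\}$ both have the output
$$(\{010,100\},\ \{002,020\},\ \{12,12\}).$$

A *random mixture of exponent* $\beta\in(0,1)$ consists of $M=\lceil q^{\beta n}\rceil$ independent uniform sequences $\boldsymbol X_1,\dots,\boldsymbol X_M$. We denote its output by $\mathcal Y$. A *decoder with list size $L$* maps $\mathcal Y$ to a set of at most $L$ sequences. Let $F_n(\beta,L)$ be the largest probability, over all such decoders, that this set contains $\boldsymbol X_1$. By symmetry, it is the largest expected fraction of the mixture that can be recovered with $L$ guesses.

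**Problem 1.** Given a covering design, find the exponents $\beta$ for which $F_n(\beta,M)\to1$.

Let $\mathcal S^{(n)}_q(\boldsymbol I,M)$ be the set of outputs of all mixtures of size $M$. We define the information rate and the capacity by
$$\mathcal R_n(\boldsymbol I,M):=\frac{\log|\mathcal S_q^{(n)}(\boldsymbol I,M)|}{Mn},\qquad 
\mathcal C(\boldsymbol I,\beta):=\limsup_{n\to\infty}\mathcal R_n(\boldsymbol I,\lceil q^{\beta n}\rceil).$$
For $M=1$ this is the rate of [2]. There are $\binom{q^n+M-1}{M}$ mixtures, so $\mathcal C(\boldsymbol I,\beta)\le1-\beta$. This bound is the capacity of the noiseless shuffling channel [13], which returns the mixture itself.

**Problem 2.** Characterize the pairs $(\boldsymbol I,\beta)$ with $\mathcal C(\boldsymbol I,\beta)=1-\beta$.

Sections III and IV treat these two problems. Both allow some mixtures to be lost, which motivates the problem of Section V.

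**Problem 3.** Given $M$, characterize the profiles for which every mixture of size $M$ is $\boldsymbol I$-reconstructible. Find the smallest size $t_{\min}(q,c,M)$ of such a profile, and the smallest size $T_{\min}(q,c,M)$ at which all profiles have this property.

## III. Recovery Thresholds and Capacities

Let $\boldsymbol X$ be uniform on $\mathcal A_q^n$. The outputs of two sequences determine the output of their concatenation, so $\mathrm H(\boldsymbol y_B(\boldsymbol X))$ is subadditive in $n$. Hence we may define
$$h(B):=\lim_{n\to\infty}\tfrac1n\mathrm H(\boldsymbol y_B(\boldsymbol X))=\inf_n\tfrac1n\mathrm H(\boldsymbol y_B(\boldsymbol X)).$$
The output of one channel has expected length $cn/q$ and is uniform given its length. Thus $h(\{j\})=\gamma$, and $h(B)\ge\gamma$ for all $B$. For a covering design, $h([t])=1$.

Put $p_B(\boldsymbol x):=\Pr[\boldsymbol y_B(\boldsymbol X)=\boldsymbol y_B(\boldsymbol x)]$. Let $\mathcal T_\varepsilon$ be the set of all $\boldsymbol x\in\mathcal A_q^n$ such that
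$$q^{-n(h(B)+\varepsilon)}\le p_B(\boldsymbol x)\le q^{-n(h(B)-\varepsilon)}\quad\text{for all nonempty }B\subseteq[t].$$

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that $\Pr[\boldsymbol X\notin\mathcal T_\varepsilon]\le q^{-\delta n}$ for all large $n$.*

*Proof.* By the union bound, it suffices to treat one set $B$. Choose $\ell$ so that $(q/\ell)\log(\ell+1)\le\varepsilon/5$ and the normalized output entropy at length $\ell$ is within $\varepsilon/5$ of $h(B)$. Cut $\boldsymbol X$ into $\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. Let $W$ list the values of $\boldsymbol y_B$ on the blocks, followed by the remainder, and let $p_W$ be its distribution.

Up to a bounded constant, $-\log p_W(W)$ is a sum of independent, identically distributed, bounded terms. By Hoeffding's inequality, outside an event of exponentially small probability,
$$|-\log p_W(W)-nh(B)|\le 2\varepsilon n/5+O(1).\tag{1}$$

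Since $W$ determines $\boldsymbol y_B(\boldsymbol X)$, we have $p_W(W)\le p_B(\boldsymbol X)$. Conversely, $W$ is determined by $\boldsymbol y_B(\boldsymbol X)$, the symbol counts of the blocks, and the remainder. So each output arises from at most $K=(\ell+1)^{qn/\ell}q^\ell\le q^{\varepsilon n/5+\ell}$ values of $W$. Summing over these values and over all outputs gives
$$\Pr\big[p_W(W)<q^{-\varepsilon n/5}p_B(\boldsymbol X)/K\big]\le q^{-\varepsilon n/5}.$$
Outside this event, $\log p_W(W)$ and $\log p_B(\boldsymbol X)$ differ by at most $2\varepsilon n/5+\ell$. Together with (1), this proves the claim. ∎

Next, we count outputs. The letter $\mathcal P$ always denotes a partition of $[t]$ into nonempty classes. For $S\subseteq\mathcal A_q^n$ let
$$\rho(S):=\min_{\mathcal P}\sum_{B\in\mathcal P}\big(\log|\boldsymbol y_B(S)|-\log M\big)^+,\qquad \rho(\emptyset):=0 .$$
The partition with one class gives $\rho(S)\le(\log|S|-\log M)^+$.

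**Lemma 2.** *Let $S_1,\dots,S_N$ partition $\mathcal A_q^n$, and let $m_1+\dots+m_N=M$. The mixtures with exactly $m_i$ members in each $S_i$ have at most*
$$(2eN)^{tM}q^{\sum_i m_i\rho(S_i)}$$
*distinct outputs. In particular, if $N$ is at most polynomial in $n$, then*
$$\mathcal R_n(\boldsymbol I,M)\le\tfrac1n\max_i\rho(S_i)+o(1).\tag{2}$$

*Proof.* Fix $i$ and a partition $\mathcal P$ attaining $\rho(S_i)$. The contribution of the members in $S_i$ to the output is determined by the multisets of their images under $\boldsymbol y_B$, for $B\in\mathcal P$. With $v=|\boldsymbol y_B(S_i)|$, the number of choices for one such multiset is
$$\binom{v+m_i-1}{m_i}\le\frac{(v+M)^{m_i}}{m_i!}\le\max\{1,v/M\}^{m_i}\,\frac{(2M)^{m_i}}{m_i!}.$$
The last fraction is at least $1$ and occurs at most $t$ times for each $i$. Moreover,
$$\prod_i\frac{(2M)^{m_i}}{m_i!}\le\frac{(2M)^MN^M}{M!}\le(2eN)^M .$$
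This gives the first claim. There are at most $N^M$ vectors $(m_i)$, and (2) follows. ∎

For a covering design, define
$$\beta^*(\boldsymbol I):=\min_{|\mathcal P|\ge2}\frac{\sum_{B\in\mathcal P}h(B)-1}{|\mathcal P|-1},\qquad 
\Phi(\beta):=\min_{\mathcal P}\sum_{B\in\mathcal P}(h(B)-\beta)^+ .\tag{3}$$
The first quantity is the shared information of the $t$ outputs per input symbol. The partition into singletons gives $\beta^*<\gamma$, and it also gives $\Phi(\beta)=0$ for $\beta\ge\gamma$. For $\beta<\gamma$ the positive parts can be dropped. Comparing each partition with the one-class partition, we obtain for $\beta\in(0,1)$ that
$$\Phi(\beta)\le1-\beta,\quad\text{with equality if and only if }\beta\le\beta^*.\tag{4}$$

**Theorem 1.** *Let $\boldsymbol I$ be a covering design and let $\beta\in(0,1)$.*

1. *$F_n(\beta,M)$ tends to $1$ if $\beta<\beta^*$, and to $0$ if $\beta>\beta^*$.*
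2. *For $\alpha\ge0$, $F_n(\beta,q^{\alpha n})$ tends to $1$ if $\alpha>1-\Phi(\beta)$, and to $0$ if $\alpha<1-\Phi(\beta)$.*
3. *$\mathrm H(\mathcal Y)/(Mn)\to\Phi(\beta)$.*

*Proof.* Write $\Phi=\Phi(\beta)$ and $\Lambda=1-\Phi$. We begin with the decoder. Let $\mathcal L$ be the set of all $\boldsymbol z\in\mathcal T_\varepsilon$ such that, for every $j$, the sequence $\boldsymbol y_{I_j}(\boldsymbol z)$ occurs in the $j$-th entry of $\mathcal Y$. By Lemma 1, $\Pr[\boldsymbol X_1\in\mathcal L]\to1$.

For $\boldsymbol z\in\mathcal L$ and each $j$, choose an index $i(j)$ with $\boldsymbol y_{I_j}(\boldsymbol X_{i(j)})=\boldsymbol y_{I_j}(\boldsymbol z)$. The level sets of $i(\cdot)$ form a partition $\mathcal P$. By independence, a fixed $\boldsymbol z$ admits a choice with a given partition $\mathcal P$ with probability at most $M^{|\mathcal P|}\prod_{B\in\mathcal P}p_B(\boldsymbol z)$. The expected number of such $\boldsymbol z\in\mathcal T_\varepsilon$ is therefore at most
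$$2^t\,q^{\,n\left(1-\sum_{B\in\mathcal P}(h(B)-\beta)+t\varepsilon\right)}.\tag{5}$$
For $\beta<\gamma$ this gives $\mathbb E|\mathcal L|=O(q^{n(\Lambda+t\varepsilon)})$. Markov's inequality with small $\varepsilon$ then proves the first half of 2). For $\beta\ge\gamma$ we have $\Lambda=1$, and the decoder can return all of $\mathcal A_q^n$.

Now let $\beta<\beta^*$, and let $Z$ count the elements of $\mathcal L$ outside the mixture. Since $\boldsymbol y_{[t]}$ is injective, their partitions have $s\ge2$ classes. For such a partition, (3) gives
$$1-\sum_{B\in\mathcal P}(h(B)-\beta)\le\beta-(s-1)(\beta^*-\beta)\le 2\beta-\beta^* .$$
By (5),
$$\mathbb EZ=O\big(q^{n(2\beta-\beta^*+t\varepsilon)}\big),\tag{6}$$
which is $o(M)$ for small $\varepsilon$. Cutting $\mathcal L$ down to at most $M$ elements removes at most $Z$ sequences. The expected number of indices $i$ for which $\boldsymbol X_i$ is repeated in the mixture is at most $M^2q^{-n}=o(M)$. So the cut loses $o(M)$ members in expectation, which proves the first half of 1).

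We turn to the converse. The definition of $\mathcal T_\varepsilon$ gives $|\boldsymbol y_B(\mathcal T_\varepsilon)|\le q^{n(h(B)+\varepsilon)}$. With Lemma 1, we obtain for large $n$ that
$$\rho(\mathcal T_\varepsilon)\le n(\Phi+t\varepsilon),\qquad\rho(\mathcal A_q^n\setminus\mathcal T_\varepsilon)\le n(1-\delta-\beta)^+.\tag{7}$$
Condition on the number of members outside $\mathcal T_\varepsilon$. This number has expectation $o(M)$ and entropy at most $\log(M+1)$. Lemma 2 then yields $\mathrm H(\mathcal Y)\le Mn(\Phi+t\varepsilon+o(1))$. As $\varepsilon$ is arbitrary, symmetry and subadditivity of entropy give
$$\mathrm H(\boldsymbol X_1\mid\mathcal Y)\ge\frac{\mathrm H(\boldsymbol X_1,\dots,\boldsymbol X_M\mid\mathcal Y)}{M}=n-\frac{\mathrm H(\mathcal Y)}M\ge n(\Lambda-o(1)).\tag{8}$$

Fix $\eta>0$ and a list of size at most $q^{n(\Lambda+\eta)}$ that contains $\boldsymbol X_1$ with probability $1-o(1)$. It shows that $\mathrm H(\boldsymbol X_1\mid\mathcal Y)\le n(\Lambda+\eta+o(1))$. Since $\eta$ is arbitrary, (8) implies 3).

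Suppose that a second list, of size at most $q^{\alpha n}$ with $\alpha<\Lambda$, contains $\boldsymbol X_1$ with probability $\pi_n$. Condition on whether $\boldsymbol X_1$ lies in the second list, only in the first, or in neither. This gives
$$\mathrm H(\boldsymbol X_1\mid\mathcal Y)\le\log3+\pi_n\alpha n+(1-\pi_n)(\Lambda+\eta)n+o(n).$$
By (8), $\limsup\pi_n\le\eta/(\Lambda-\alpha)$ for every $\eta>0$, which completes 2). Finally, $\beta>\beta^*$ implies $\Lambda>\beta$ by (4), so the second half of 1) follows from 2). ∎

The same exponent answers Problem 2, even though the capacity counts all mixtures and not only the typical ones.

**Theorem 2.** *Let $\beta\in(0,1)$. Then $\mathcal C(\boldsymbol I,\beta)=1-\beta$ if and only if $\boldsymbol I$ is a covering design and $\beta\le\beta^*(\boldsymbol I)$. Moreover, every covering design satisfies $\mathcal C(\boldsymbol I,\beta)\ge\Phi(\beta)$.*

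*Proof.* Suppose that no coloring contains both of the distinct symbols $a$ and $b$. Replacing consecutive entries $ba$ by $ab$ changes no output. Hence every value of $\boldsymbol y_{[t]}$ comes from a sequence that avoids $ba$. There are at most $q(q^2-1)^{n/2}$ such sequences, so (2) with $N=1$ gives $\mathcal C(\boldsymbol I,\beta)<1-\beta$.

For a covering design, the lower bound follows from part 3) of Theorem 1, because $\mathrm H(\mathcal Y)\le\log|\mathcal S_q^{(n)}(\boldsymbol I,M)|$. By (4), it equals $1-\beta$ when $\beta\le\beta^*$. If $\beta>\beta^*$, choose $\varepsilon$ with $\Phi(\beta)+t\varepsilon<1-\beta$. Then (2) and (7) give $\mathcal C(\boldsymbol I,\beta)<1-\beta$. ∎

## IV. Thresholds of Covering Designs

Formula (3) involves $2^t-1$ entropy rates, each defined by a limit. To evaluate it, we first bound them by local quantities. For nonempty $B\subseteq[t]$ and $a\in\mathcal A_q$, let
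$$N_a:=\{a\}\cup\bigcup_{j\in B:\ a\in I_j}I_j,\qquad d_a:=|N_a|.$$
The next proof combines the entropy method used for Brégman's theorem [14] with the observation behind the Caro–Wei bound [15], namely that a symbol comes first in its neighborhood with probability at most $1/d_a$.

**Lemma 3.** *For every profile and every nonempty $B\subseteq[t]$,*
$$h(B)\ge\frac1q\sum_{a\in\mathcal A_q}\log d_a .$$

*Proof.* Write $\boldsymbol X=(X_1,\dots,X_n)$, fix $i$, and let $\boldsymbol V=(X_i,\dots,X_n)$. Call a symbol $a$ *available* if $\boldsymbol y_{I_j}(\boldsymbol V)$ begins with $a$ for every $j\in B$ with $a\in I_j$. The symbol $X_i$ is available. The set of available symbols is determined by $\boldsymbol y_B(\boldsymbol V)$, and hence by $\boldsymbol y_B(\boldsymbol X)$ and $X_1,\dots,X_{i-1}$.

If $a$ lies in a coloring indexed by $B$, it is available exactly when $\boldsymbol V$ has an entry in $N_a$ and the first such entry is $a$. By symmetry, this has probability at most $1/d_a$. For any other symbol $d_a=1$, and the same bound holds. Consequently, $D:=\sum_{a\text{ available}}d_a$ satisfies $\mathbb ED\le q$.

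Assign probability $d_a/D$ to each available symbol $a$. Gibbs' inequality and then Jensen's inequality give
$$\mathrm H\big(X_i\mid\boldsymbol y_B(\boldsymbol X),X_1,\dots,X_{i-1}\big)\le\mathbb E\log\frac{D}{d_{X_i}}\le1-\frac1q\sum_a\log d_a .$$
Summing over $i$ bounds $\mathrm H(\boldsymbol X\mid\boldsymbol y_B(\boldsymbol X))=n-\mathrm H(\boldsymbol y_B(\boldsymbol X))$, and the claim follows. ∎

Fix $2\le\tau\le c$ and put
$$t_\tau:=\binom q\tau\Big/\binom c\tau,\qquad r:=\frac{c\,t_\tau}q=\binom{q-1}{\tau-1}\Big/\binom{c-1}{\tau-1}.$$
These need not be integers. A Steiner system $S(\tau,c,q)$ has $t_\tau$ colorings, and each symbol lies in $r$ of them. Since $r\ge\frac{q-1}{c-1}>1$, Bernoulli's inequality gives $c^r>1+r(c-1)\ge q$. That is,
$$t_\tau\gamma=r\lambda>1.\tag{9}$$

Let $\kappa(B)$ be the number of $\tau$-sets covered by the colorings indexed by $B$, divided by $\binom c\tau$. Thus $1\le\kappa(B)\le t_\tau$. At these two ends, $h(B)$ equals $\gamma$ and $1$, respectively. We show that it never falls below the line joining them.

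**Proposition 1.** *For every profile and every nonempty $B\subseteq[t]$,*
$$h(B)\ge\gamma+(1-\gamma)\frac{\kappa(B)-1}{t_\tau-1}.$$
*The inequality is strict if $|B|\ge2$ and $\kappa(B)<t_\tau$.*

*Proof.* Write $\kappa=\kappa(B)$, $\theta=(\kappa-1)/(t_\tau-1)$, $U=\bigcup_{j\in B}I_j$, and $u=|U|$. For $a\in U$, let $k_a$ be the number of covered $\tau$-sets containing $a$, divided by $\binom{c-1}{\tau-1}$. Double counting gives
$$\sum_{a\in U}k_a=c\kappa=c+(qr-c)\theta .$$

For $a\in U$ we have $c\le d_a\le q$, and every covered $\tau$-set containing $a$ lies in $N_a$. On $[c,q]$, the function $v\mapsto\binom{v-1}{\tau-1}$ is convex and the logarithm is concave. Therefore
$$k_a\le\frac{\binom{d_a-1}{\tau-1}}{\binom{c-1}{\tau-1}}\le1+(r-1)\frac{d_a-c}{q-c},\qquad \log d_a\ge\lambda+(1-\lambda)\frac{d_a-c}{q-c}.$$
With $\sigma:=(1-\lambda)/(r-1)$, it follows that $\log d_a\ge\lambda+\sigma(k_a-1)$. By (9), $\lambda>\sigma$.

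Similarly, all covered $\tau$-sets lie in $U$, and $v\mapsto\binom v\tau$ is strictly convex on $[c,q]$. Hence
$$\kappa\le\binom u\tau\Big/\binom c\tau\le1+(t_\tau-1)\frac{u-c}{q-c},\tag{10}$$
which says that $u\ge c+(q-c)\theta$. Lemma 3 now yields
$$\begin{aligned}q\,h(B)&\ge(\lambda-\sigma)u+\sigma c\kappa\\&\ge(\lambda-\sigma)\big(c+(q-c)\theta\big)+\sigma\big(c+(qr-c)\theta\big)\\&=c\lambda+(q-c\lambda)\theta .\end{aligned}$$
Dividing by $q$ proves the inequality.

Finally, let $|B|\ge2$ and $\kappa<t_\tau$, so that $u>c$. If $u<q$, the second inequality in (10) is strict. If $u=q$, the first one is. As $\lambda>\sigma$, the resulting bound is strict in both cases. ∎

**Theorem 3.** *Let $2\le\tau\le c<q$, and let $\boldsymbol I$ be a $(q,c,\tau)$-covering design of size $t$. Then*
$$0<\frac{t_\tau\gamma-1}{t_\tau-1}\le\beta^*(\boldsymbol I)\le\frac{t\gamma-1}{t-1}<\gamma .$$
*The lower bound is attained if and only if $\boldsymbol I$ is a Steiner system $S(\tau,c,q)$. In that case,*
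$$q^{\beta^*(\boldsymbol I)}=\Big(\frac{c^{\,r}}{q}\Big)^{1/(t-1)} .$$

*Proof.* The upper bound comes from the partition into singletons. Denote the lower bound by $b$. By (9) and $\gamma<1$, we have $0<b<1$. Proposition 1 can be rewritten as
$$h(B)\ge b+(1-b)\,\kappa(B)/t_\tau .$$
Every $\tau$-set is covered, so $\sum_{B\in\mathcal P}\kappa(B)\ge t_\tau$ for every partition $\mathcal P$. Hence
$$\sum_{B\in\mathcal P}h(B)\ge1+(|\mathcal P|-1)\,b,\tag{11}$$
and $\beta^*\ge b$.

For a Steiner system, $t=t_\tau$. The two bounds then coincide and equal $(r\lambda-1)/(t-1)$, which is the stated formula.

Conversely, suppose that $\beta^*=b$. Then (11) is an equality for some $\mathcal P$ with at least two classes. Thus $\sum_B\kappa(B)=t_\tau$, and Proposition 1 is an equality for every class. Each class has $\kappa(B)<t_\tau$, so each is a singleton. It follows that $t=t_\tau$, which means that every $\tau$-set is covered exactly once. ∎

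In particular, a Steiner system has the largest threshold among covering designs with the same $q$, $c$, and $t$. The formula also applies to the profile of all $c$-subsets, which is an $S(c,c,q)$.

**Example 2.** For the Fano plane $S(2,3,7)$, we obtain $q^{\beta^*}=(27/7)^{1/6}\approx1.252$. For the projective plane $S(2,5,21)$, we obtain $q^{\beta^*}=(3125/21)^{1/20}\approx1.284$. For $q=20$ and $c=3$, every covering design satisfies $1.126<q^{\beta^*}<1.180$.

**Example 3.** The partition into singletons does not always attain the minimum in (3). Let $q=20$ and $c=4$. Take all colorings that do not contain $\{0,1\}$, indexed by $B$, and one coloring that does. This is a covering design with $t=4693$. Since $\boldsymbol y_B(01)=\boldsymbol y_B(10)$, the definition of $h$ at $n=2$ gives $h(B)\le1-(\log2)/400$. Hence
$$\beta^*\le h(B)+\gamma-1\le\gamma-\frac{\log2}{400}<\gamma-\frac1{t-1}<\frac{t\gamma-1}{t-1}.$$

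Since $\beta^*>0$, a random mixture of small exponent can even be recovered without losing any member.

**Corollary 1.** *For every covering design there is $\beta_0>0$ such that a random mixture of exponent $\beta<\beta_0$ is $\boldsymbol I$-reconstructible with probability tending to $1$.*

*Proof.* Take $\varepsilon=\beta^*/(2t)$, let $\delta$ be as in Lemma 1, and put $\beta_0=\min\{\delta,\beta^*/4\}$. Call a mixture *good* if its $M$ outputs in the first channel are distinct and it equals the set $\mathcal L$ from the proof of Theorem 1. The probability that the mixture is not good is at most
$$Mq^{-\delta n}+M^2q^{-n(\gamma-\varepsilon)}+\mathbb EZ,$$
which tends to $0$ by (6) and $\beta^*<\gamma$.

To each good mixture that is not reconstructible, assign another mixture with the same output. This second mixture is not good. It has no repeated members, so it is as likely as the first. The assignment is injective, since distinct good mixtures have distinct outputs. Hence the good mixtures that are not reconstructible also have total probability $o(1)$. ∎

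For Steiner systems we can also describe what happens past the threshold. In particular, the slope of the capacity changes there from $-1$ to $-t$.

**Proposition 2.** *Let $\boldsymbol I$ be a Steiner system $S(\tau,c,q)$ with $\tau\ge2$. For all $\beta\in(0,1)$,*
$$\Phi(\beta)=\min\{1-\beta,\ t(\gamma-\beta)^+\}.$$
*Moreover, $\mathcal C(\boldsymbol I,\beta)=t(\gamma-\beta)$ for every $\beta\in[\beta^*,\gamma)$ with*
$$(t-1)(\beta-\beta^*)\le\frac{2(\gamma-\beta)^2}{\lambda^2\ln q}.\tag{12}$$
*This condition holds on an interval of positive length starting at $\beta^*$.*

*Proof.* We already know that $\Phi(\beta)=0$ for $\beta\ge\gamma$. For $\beta<\gamma$, (11) bounds the sum for a partition with $s$ classes from below by $1-\beta^*+s(\beta^*-\beta)$. This is affine in $s$ and is attained for $s=1$ and $s=t$, which gives the formula for $\Phi$.

Since $1-\beta-t(\gamma-\beta)=(t-1)(\beta-\beta^*)$, Theorem 2 gives the lower bound on the capacity. For the upper bound, apply (2) to the at most $(n+1)^q$ classes of sequences with given symbol counts. On such a class $S$, the output of the $j$-th channel has a fixed length $\ell_j$, and $\sum_j\ell_j=rn$.

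If $\lambda\ell_j\ge\beta n$ for all $j$, then
$$\rho(S)\le\sum_j(\lambda\ell_j-\beta n)=nt(\gamma-\beta).$$
Otherwise, some $\ell_j$ is more than $n(\gamma-\beta)/\lambda$ below $cn/q$. Hoeffding's inequality then gives $|S|\le q^{n(1-\Delta)}$, where $\Delta$ is the right-hand side of (12). Hence $\rho(S)\le n(1-\beta-\Delta)^+\le nt(\gamma-\beta)$. ∎

Over the ternary alphabet we obtain the entire capacity curve.

**Proposition 3.** *For the profile of Example 1, with $\lambda=\log_32$, and for all $\beta\in(0,1)$,*
$$\mathcal C(\boldsymbol I,\beta)=\min\big\{1-\beta,\ \max\{2\lambda-3\beta,\ \lambda-\beta,\ 0\}\big\}.$$

*Proof.* By Theorem 2 and Proposition 2, the capacity is at least $\min\{1-\beta,(2\lambda-3\beta)^+\}$. It is also at least $\lambda-\beta$, since the mixtures of sequences over $\{0,1\}$ have distinct outputs and there are at least $(2^n/M)^M$ of them.

For the upper bound, consider the class $S$ with symbol counts $n_0,n_1,n_2$. The partition into singletons bounds $\rho(S)$ by the maximum, over $J\subseteq[3]$, of
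$$\sum_{j\in J}\big(\log|\boldsymbol y_{I_j}(S)|-\beta n\big).$$
For $|J|=0,1,3$, this sum is at most $0$, $n(\lambda-\beta)$, and $n(2\lambda-3\beta)$, respectively.

For $|J|=2$, let $a$ be the symbol common to both colorings, and let $\varphi=(1+\sqrt5)/2$. Expanding $1=(\varphi^{-1}+\varphi^{-2})^{n_a+n_b}$ gives $\binom{n_a+n_b}{n_a}\le\varphi^{n_a+2n_b}$ for each $b\ne a$. The product of the two output counts is thus at most $\varphi^{2n}\le2^{3n/2}$. So the sum is at most the average of the bounds for $|J|=1$ and $|J|=3$. The claim follows from (2) and $\mathcal C(\boldsymbol I,\beta)\le1-\beta$. ∎

Thus, for $\beta\ge\lambda/2$, the third symbol and the two further channels add no capacity.

## V. Channels Reconstructing Every Mixture

We now turn to Problem 3. The *marginal* of a real function on a finite product set, with respect to a set of coordinates, is obtained by summing over all other coordinates. The following bound is known [11], [12], and we include its short proof.

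**Lemma 4.** *Let $f$ be a nonzero real function on a finite product set. If its marginals on all sets of at most $k$ coordinates vanish, including the empty set, then $f$ is positive at no fewer than $2^k$ points.*

*Proof.* The values of $f$ sum to zero, so $f$ takes both signs. This settles $k=0$. For $k\ge1$, choose two points of the support and a coordinate in which they differ. Fixing this coordinate to either of the two values gives a nonzero function whose marginals on at most $k-1$ coordinates vanish. By induction, each of these two disjoint slices contains at least $2^{k-1}$ positive points. ∎

**Theorem 4.** *Let $M\ge1$, $k=\lfloor\log_2M\rfloor+1$, and $n\ge2k$. Every mixture of $M$ sequences of length $n$ is $\boldsymbol I$-reconstructible if and only if every set of at most $2k$ symbols lies in a coloring. Since $c<q$, this means that $c\ge2k$ and $\boldsymbol I$ is a $(q,c,2k)$-covering design.*

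*Proof.* Assume the covering condition. By [2, Thm. 4], we may identify a sequence $\boldsymbol x$ with the tuple $(\boldsymbol y_{\{a,b\}}(\boldsymbol x))_{a<b}$, which has one coordinate for each pair of symbols. Suppose that two distinct mixtures of size $M$ have the same output. Let $f$ be the difference of their multiplicity functions, extended by zero to the product set.

Any collection of at most $k$ pairs lies in one coloring $I_j$, and $\boldsymbol y_{I_j}(\boldsymbol x)$ determines the corresponding coordinates of $\boldsymbol x$. The marginal of $f$ on these coordinates therefore vanishes. By Lemma 4, the first mixture has at least $2^k>M$ members, a contradiction.

Conversely, suppose that a set $A$ of at most $2k$ symbols lies in no coloring. Choose $k$ pairs $\{a_i,b_i\}$, with $a_i\ne b_i$, whose union contains $A$. They may overlap. Consider the $2^k$ sequences
$$\boldsymbol w_1\boldsymbol w_2\cdots\boldsymbol w_k\,0^{n-2k},\qquad\boldsymbol w_i\in\{a_ib_i,\ b_ia_i\}.$$
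Split them into two mixtures according to the parity of the number of indices with $\boldsymbol w_i=b_ia_i$.

Each coloring misses a symbol of some pair $\{a_i,b_i\}$. Reversing $\boldsymbol w_i$ is then a bijection between the two mixtures that preserves the output of this coloring. So the two mixtures have the same output. Each has $2^{k-1}\le M$ members, and adding the same $M-2^{k-1}$ sequences to both completes the proof. ∎

For $M=1$ this is the characterization of [2]. The next corollary likewise extends the values of $t_{\min}$ and $T_{\min}$ given there.

**Corollary 2.** *Let $k=\lfloor\log_2M\rfloor+1$, $n\ge2k$, and $2k\le c<q$. Then $t_{\min}(q,c,M)$ is the smallest size of a $(q,c,2k)$-covering design, and*
$$T_{\min}(q,c,M)=\binom qc-\binom{q-2k}{c-2k}+1 .$$

*Proof.* The first claim is Theorem 4. By the same theorem, a largest profile that fails consists of all colorings that do not contain one fixed $2k$-set. There are $\binom qc-\binom{q-2k}{c-2k}$ of them. ∎

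## VI. Conclusion

We extended error-free coloring channels from single sequences to mixtures with unlinked outputs. In the worst case, each doubling of the mixture requires the colorings to cover sets with two more symbols. For independent uniform sequences, covering the pairs already suffices for exponentially large mixtures. One exponent marks both the end of almost complete recovery and the end of maximum capacity. We bounded it for every covering design and determined it for every Steiner system.

Two questions remain open. Corollary 1 does not identify the largest exponent at which a random mixture is reconstructible without any loss. Also, above the threshold we determined the capacity only on an initial interval for Steiner systems, and in full only for the ternary profile.
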